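# Bi-Hölder Graph Embeddings and a Phase Transition at Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the Euclidean distance between graph representations can follow the tree distance $\delta$, which is obtained by minimizing $\|AX-XB\|$ over doubly stochastic matrices. Message-passing neural networks (MPNNs) induce the same topology as $\delta$, but the known two-sided comparisons are either qualitative or restricted to graphs of bounded size. We construct an embedding $\Phi$ of all weighted graphs with node features into Hilbert space such that $c\,\delta^{9}\le\|\Phi(G)-\Phi(H)\|\le\delta^{1/2}$. An $L$-layer MPNN computes it to accuracy $2/\sqrt L$ on graphs of all sizes. The exponent $1/2$ is critical. If the upper bound is strengthened to $\delta^\alpha$ with $1/2<\alpha\le1$, the best possible separation of graphs at distance $\epsilon$ drops from polynomial to $\exp(-\Theta(\epsilon^{-2}))$, for any architecture. Moreover, no power of $\delta$ admits a bi-Lipschitz embedding. This answers, for the tree distance, a question of Morris et al. (2024). The main tool is an entropy-regularized relaxation of the automorphism problem, which gives a stable substitute for color refinement.

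## 1 Introduction

A graph embedding is a map from graphs to vectors under which Euclidean distance should reflect graph similarity. Embeddings underlie many learning methods, e.g., for molecular property prediction (Gilmer et al., 2017) and graph classification (Grohe, 2020). A good embedding is *stable*, so that close graphs have close images, and *separating*, so that distant graphs have distant images. We ask how far both properties can hold with constants that do not depend on the number of vertices.

To treat all sizes at once, fix $q\ge0$ and let $\mathcal W$ be the class of attributed graphons. An element of $\mathcal W$ is a symmetric measurable kernel $U:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\mu)$, together with a measurable map $f_U$ from $\Omega$ to the unit ball of $\mathbb R^q$. Weighted graphs are the case where $\Omega$ is finite and $\mu$ is uniform. We use the same letter for a kernel and its integral operator. An $L$-layer MPNN computes
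$$h^{(0)}=\varphi_0(f_U),\qquad h^{(t)}=\varphi_t\big(h^{(t-1)},\,Uh^{(t-1)}\big)\quad(1\le t\le L),$$
and outputs $\psi(\int h^{(L)}d\mu)$. Here $\varphi_t$ and $\psi$ are Lipschitz maps between Euclidean spaces.

Let $X$ be a coupling of a random vertex $x$ of $U$ and a random vertex $y$ of $W$. We identify it with the Markov operator $Xh(x)=\mathbb E[h(y)\mid x]$. For two graphs of equal size, this is a doubly stochastic matrix. With $\|R\|_\square=\sup_{0\le g,h\le1}|\langle g,Rh\rangle|$, the *tree distance* is
$$\delta(U,W)=\inf_X\operatorname{cost}(X),\qquad \operatorname{cost}(X)=\|UX-XW\|_\square+\mathbb E_X|f_U(x)-f_W(y)|. \tag{1}$$
For $q=0$ this is the distance of Böker (2021), which follows a proposal of Grohe (2020). The feature term is as in Sverdlov et al. (2024).

We also use the *cut distance*. Let $U^X$ and $W^X$ denote the kernels $U(x,x')$ and $W(y,y')$ on the space of pairs $(x,y)$, equipped with the measure $X$. Then
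$$\delta_\square(U,W)=\inf_X\ \|U^X-W^X\|_\square+\mathbb E_X|f_U(x)-f_W(y)|.$$
Both are pseudometrics, and $\delta\le\delta_\square\le3$.

Call a map $\Phi$ from $\mathcal W$ to a Hilbert space *$\alpha$-stable* if $\|\Phi(U)-\Phi(W)\|\le\delta(U,W)^\alpha$ for all $U,W$. Our goal is to understand the best separation that a stable map can guarantee,
$$\rho_\alpha(\epsilon)=\sup_{\Phi\ \alpha\text{-stable}}\ \ \inf_{\delta(U,W)\ge\epsilon}\|\Phi(U)-\Phi(W)\|,$$
and to decide whether message passing can provide polynomial separation.

### 1.1 Related Work and Main Contribution

Table 1 lists the closest results. MPNNs distinguish the same graphs as color refinement (Morris et al., 2019; Xu et al., 2019). Two graphs of equal size are indistinguishable by color refinement exactly when $AX=XB$ has a doubly stochastic solution (Tinhofer, 1986). Grebík and Rocha (2022) extended this equivalence to graphons. Böker et al. (2023) then showed that two graphons are close in $\delta$ if and only if their MPNN outputs are close. Their proof uses compactness and gives no rate.

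Quantitative results that hold for all sizes concern stability. For example, MPNNs are Lipschitz for the cut distance (Levie, 2023) and for the tree mover's distance (Chuang and Jegelka, 2022). Quantitative separation is known for graphs of bounded size (Davidson and Dym, 2025). In that setting, Sverdlov et al. (2024) construct an MPNN that is bi-Lipschitz for a variant of (1), with constants that depend on the size bound.

In Challenge II.1 of their position paper, Morris et al. (2024) ask for explicit two-sided bounds between graph distances and feature distances, for graphs with features. They name a bi-Lipschitz correspondence as the ideal outcome. We settle this question for the tree distance: a bi-Lipschitz correspondence is impossible, a bi-Hölder one exists, and the largest stability exponent that allows one is exactly $1/2$.

The existence statement is our main contribution. Obstructions to bi-Lipschitz embeddings are well known for transportation metrics (Khot and Naor, 2006; Andoni et al., 2018). Our negative results use the inequalities of Enflo (1969) and of Khot and Naor. The new ingredient there is a realization of transportation metrics by featureless graphs, precise enough to give the sharp rate $\exp(-\Theta(\epsilon^{-2}))$.

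| Paper | Distance | Sizes | Stability | Separation |
|---|---|---|---|---|
| Levie (2023) | cut | all | Lipschitz | none |
| Böker et al. (2023) | tree | all | qualitative | qualitative |
| Sverdlov et al. (2024) | variant of (1) | bounded | Lipschitz | linear, size-dependent constant |
| This work | tree | all | $\delta^{1/2}$ | $c\,\delta^9$ |
| This work | tree | all | $\delta^\alpha$, $1/2<\alpha\le1$ | $\exp(-\Theta(\delta^{-2}))$, optimal |

*Table 1: Comparisons between graph distances and Euclidean distances of embeddings.*

## 2 Main Result

Throughout, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

**Theorem 1.**

*(a) There is a map $\Phi:\mathcal W\to\ell_2$ such that, for all $U,W$,*
$$c\,\delta(U,W)^9\le\|\Phi(U)-\Phi(W)\|\le\delta(U,W)^{1/2}. \tag{2}$$
*For every $L\ge1$, some $L$-layer MPNN $\Phi_L$, with values in a finite-dimensional subspace of $\ell_2$, satisfies $\sup_U\|\Phi_L(U)-\Phi(U)\|\le2/\sqrt L$.*

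*(b) There is a map $\Phi':\mathcal W\to\ell_2$ such that, for all $U,W$,*
$$\exp\big(-C/\delta(U,W)^2\big)\le\|\Phi'(U)-\Phi'(W)\|\le\delta(U,W).$$

*(c) Let $0<\alpha\le1$. Let $\Phi$ be any map from finite simple graphs without features to a Hilbert space such that $\|\Phi(G)-\Phi(H)\|\le\delta_\square(G,H)^\alpha$. For every $0<\epsilon\le c$, there are graphs $G,H$ with $\delta(G,H)\ge\epsilon$ and*
$$\|\Phi(G)-\Phi(H)\|\le\min\Big\{C\epsilon^{2\alpha},\ \exp\big(-c(\alpha-\tfrac12)/\epsilon^2\big)\Big\}.$$

Since $\delta\le3$, an $\alpha$-stable map divided by $3$ is stable for every smaller exponent. Theorem 1 therefore gives the following transition for all small $\epsilon$:
$$\begin{array}{ll}
0<\alpha\le1/2&\Rightarrow\quad c\,\epsilon^9\le\rho_\alpha(\epsilon)\le C\epsilon^{2\alpha},\\[2pt]
1/2<\alpha\le1&\Rightarrow\quad e^{-C/\epsilon^2}\le\rho_\alpha(\epsilon)\le e^{-c(\alpha-1/2)/\epsilon^2}.
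\end{array}$$
The bound $C\epsilon^{2\alpha}$ shows that no power $\delta^\alpha$ is bi-Lipschitz equivalent to a Hilbert distance. The proof also shows that any embedding of the graphs on at most $n$ vertices has bi-Lipschitz distortion at least $c\sqrt{n/\log n}$ with respect to $\delta$.

For neural networks, part (a) gives a single $L$-layer MPNN such that, on graphs of all sizes,
$$c\,\delta(G,H)^9-\frac4{\sqrt L}\le\|\Phi_L(G)-\Phi_L(H)\|\le\delta(G,H)^{1/2}+\frac4{\sqrt L}.$$
On any finite family, such as all simple graphs on at most $n$ vertices, some MPNN satisfies (2) exactly, with the same constant $c$.

The transition also occurs for the cut distance. Inequality (2) holds for $\delta_\square$ with a different map and with $6$ in place of $9$. The proof of (b) applies to $\delta_\square$ unchanged, and (c) covers both distances as stated.

Two limitations should be noted. We do not determine the best lower exponent in (2), which lies between $1$ and $9$. Also, while $\Phi$ is explicit, the network $\Phi_L$ comes from a compactness argument, so we bound its depth but not its width or the Lipschitz constants of its layers.

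## 3 Proof of Theorem 1

We first collect some standard facts. The cost in (1) is convex in $X$, and
$$\operatorname{cost}(X^*)=\operatorname{cost}(X),\qquad\operatorname{cost}(XY)\le\operatorname{cost}(X)+\operatorname{cost}(Y). \tag{3}$$
Indeed, $UXY-XYW=(UX-XV)Y+X(VY-YW)$, and Markov operators preserve $[0,1]$-valued functions. The feature term obeys the triangle inequality.

If $g$ depends only on $x$ and $h$ only on $y$, then
$$\langle g,(U^X-W^X)h\rangle_{L^2(X)}=\langle g,(UX-XW)h\rangle. \tag{4}$$
This proves $\delta\le\delta_\square$.

A kernel $K$ with $|K|\le1$ has $L^1\to L^\infty$ norm at most $1$ and complex $L^\infty\to L^1$ norm at most $16\|K\|_\square$. Riesz–Thorin interpolation thus gives
$$\|K\|_{\rm op}^2\le16\|K\|_\square. \tag{5}$$
Consequently, the auxiliary quantity
$$\Delta(U,W)=\inf_X\ \|U^X-W^X\|_{\rm op}^2+\mathbb E_X|f_U(x)-f_W(y)|$$
satisfies $\Delta\le16\,\delta_\square$.

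For probability densities $p,p'$, the Cauchy–Schwarz inequality gives
$$\operatorname{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2. \tag{6}$$

Finally, we use the weak regularity lemma of Frieze and Kannan (1999), refined by a grid on the features. For every $U$ and $\theta\in(0,1]$, it provides a partition of $\Omega$ into at most $e^{C/\theta^2}$ parts and a graphon $U_0$, constant on products of parts, such that
$$\|U-U_0\|_\square\le\theta\quad\text{and}\quad f_U\text{ varies by at most }\theta\text{ on each part}. \tag{7}$$

### 3.1 Construction of the Embeddings

**Proof of Theorem 1(a) and (b).** We proceed in five steps.

*Reduction to the cut distance:* Graphs at tree distance zero can be far apart in cut distance, as two regular graphs of equal size and degree show. The natural remedy is to replace each graph by its color refinement quotient, but this quotient is discontinuous (Böker, 2021, Section 7). The following lemma supplies a stable replacement.

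**Lemma 2.** *For every $\tau\in(0,1/2]$ there is a map $U\mapsto U_\tau$ from $\mathcal W$ to itself such that, for all $U,W$,*
$$\delta(U,U_\tau)\le\tau,\qquad\Delta(U_\tau,W_\tau)\le C\tau^{-6}\,\delta(U,W).$$

Section 4 contains the proof. We average $U$ over an approximate fractional automorphism that is as spread out as possible. The averaging erases the structure that the tree distance can barely see, and strong convexity makes the outcome stable.

*Embedding at one scale:* The second ingredient separates graphons that are far apart in cut distance.

**Lemma 3.** *Let $C_0=15+2\sqrt q$. For every $\tau\in(0,1/2]$ there is a map $\Psi_\tau$ from $\mathcal W$ to the unit sphere of $\ell_2$ such that*
$$\|\Psi_\tau(U)-\Psi_\tau(W)\|^2\le C\tau^{-11}\log(1/\tau)\,\Delta(U,W),$$
*and $\|\Psi_\tau(U)-\Psi_\tau(W)\|\ge1/2$ whenever $\delta_\square(U,W)\ge C_0\tau$.*

This is proved in Appendix A. At resolution $\tau$, a graphon is a point cloud in dimension $O(\tau^{-2})$, defined up to rotation. We add Gaussian noise and take the square root of the density, once to embed the cloud and once more to embed its orbit.

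*Summing over scales:* Let $\tau$ range over $\{2^{-j}:j\ge1\}$, and set
$$\Phi(U)=c_1\bigoplus_\tau\tau^9\,\Psi_\tau(U_\tau).$$
By Lemmas 2 and 3, for a small enough constant $c_1$,
$$\|\Phi(U)-\Phi(W)\|^2\le Cc_1^2\sum_\tau\tau^{18-11-6}\log(1/\tau)\,\delta(U,W)\le\delta(U,W).$$
For the lower bound, suppose $\delta(U,W)>0$, and take the largest $\tau$ with $(C_0+2)\tau\le\delta(U,W)$. Then $\tau\ge c\,\delta(U,W)$, and
$$\delta_\square(U_\tau,W_\tau)\ge\delta(U_\tau,W_\tau)\ge\delta(U,W)-2\tau\ge C_0\tau.$$
This scale alone contributes at least $c_1\tau^9/2$, which proves (2). The same computation for $\bigoplus_\tau\tau^6\Psi_\tau(U)$, using $\Delta\le16\delta_\square$, gives the version for the cut distance.

*Computation by message passing:* We need a finite-depth form of an argument of Grebík and Rocha (2022), proved in Appendix B.

**Lemma 4.** *If all $L$-layer MPNNs agree on $U$ and $W$, then $\delta(U,W)\le2/L$.*

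We also use that $(\mathcal W,\delta_\square)$ is compact. This is due to Lovász and Szegedy (2007) for $q=0$, Levie (2023) for $q=1$, and Rauchwerger and Levie (2025) in general. MPNN outputs are continuous on this space. Indeed, scalar node features satisfy
$$\mathbb E_X|Uh_U-Wh_W|\le\mathbb E_X|h_U-h_W|+4\|h_W\|_\infty\|U^X-W^X\|_\square,$$
and one can induct on the layers.

The set of pairs with $\delta(U,W)\ge3/L$ is compact. By Lemma 4 and continuity, each such pair has a neighborhood on which one $L$-layer MPNN separates all pairs with a positive margin. Running finitely many of these networks in parallel and rescaling, we get an $L$-layer MPNN $F$ with
$$|F(U)-F(W)|<1\ \Rightarrow\ \delta(U,W)<3/L. \tag{8}$$
Choose $U_1,\dots,U_m$ whose images form a $1/2$-net of the bounded set $F(\mathcal W)$. Define
$$w_i(v)=\frac{(1-|v-F(U_i)|)_+}{\max\{1/2,\ \sum_j(1-|v-F(U_j)|)_+\}},\qquad\Phi_L(U)=\sum_iw_i(F(U))\,\Phi(U_i).$$
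The $w_i$ are Lipschitz, so $\Phi_L$ is an $L$-layer MPNN. They sum to one on $F(\mathcal W)$. By (8) and (2), every $\Phi(U_i)$ with nonzero weight is within $\sqrt{3/L}$ of $\Phi(U)$. This proves (a).

For a finite family, take $3/L$ below its smallest nonzero distance and let the $U_i$ be its members. Then $\Phi_L=\Phi$ on the family.

*The Lipschitz embedding:* Rounding the masses, weights and features in (7) gives a $\tau$-net $\mathcal V$ of $\mathcal W$ with $\log|\mathcal V|\le e^{C/\tau^2}$. As in the exponential mechanism of McSherry and Talwar (2007), define a probability vector on $\mathcal V$ by
$$\pi_U(V)\propto e^{-t\delta(U,V)},\qquad t=t_\tau=\tau^{-1}\log(4|\mathcal V|).$$
The ratio $\pi_U/\pi_W$ lies between $e^{-2t\delta(U,W)}$ and $e^{2t\delta(U,W)}$. Hence
$$\|\sqrt{\pi_U}-\sqrt{\pi_W}\|\le\min\{2,e^{t\delta(U,W)}-1\}\le2t\,\delta(U,W).$$
Also, $\pi_U$ gives mass at most $|\mathcal V|e^{-t\tau}=1/4$ to points farther than $2\tau$ from $U$. If $\delta(U,W)>4\tau$, then (6) yields $\|\sqrt{\pi_U}-\sqrt{\pi_W}\|\ge1/2$.

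The map $\Phi'(U)=\bigoplus_\tau\frac{\tau}{2t_\tau}\sqrt{\pi_U}$ is thus $1$-Lipschitz. The largest dyadic $\tau<\delta(U,W)/4$ contributes at least $\tau/(4t_\tau)\ge\exp(-C/\delta(U,W)^2)$. This proves (b). ∎

### 3.2 Obstructions

For probability measures $p,p'$ on $\{0,1\}^D$, let $\operatorname{EMD}(p,p')$ be their transportation distance for the Hamming metric divided by $D$. The next lemma, proved in Appendix C, realizes this metric by graphs.

**Lemma 5.** *Let $D=2^r$ with $r\ge2$. There are featureless graphons $G_p$, indexed by the probability measures on $\{0,1\}^D$, such that*
$$cD^{-1/2}\operatorname{EMD}(p,p')\le\delta(G_p,G_{p'})\le\delta_\square(G_p,G_{p'})\le\operatorname{EMD}(p,p').$$
*If $p$ is uniform on $N$ points, then $G_p$ is at cut distance zero from a finite simple graph. This graph can be taken on $8N$ vertices when $2rD$ divides $N$.*

**Proof of Theorem 1(c).** Take $D$ to be the largest power of two below $c_2\epsilon^{-2}$. For a small enough constant $c_2$, Lemma 5 gives $\delta(G_p,G_{p'})\ge\epsilon$ whenever $\operatorname{EMD}(p,p')\ge1/100$. Since $\epsilon$ is small, $D$ is large. By the Gilbert–Varshamov bound, there is a linear code $\mathcal K\subset\mathbb F_2^D$ with dimension at least $D/6$ and minimum distance at least $D/4$.

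*The exponential bound:* We may assume $\alpha>1/2$, since otherwise the bound is at least $1\ge\delta_\square(G,H)^\alpha$. Put $N=|\mathcal K|/2$, and list the codewords as $z_{i,\pm}$ for $i\in[N]$. For $\omega\in\{\pm\}^N$, let $p_\omega$ be uniform on $\{z_{i,\omega_i}:i\in[N]\}$, and set $F(\omega)=\Phi(G_{p_\omega})$.

Write $\omega^i$ for $\omega$ with its $i$th sign flipped. Then $\operatorname{EMD}(p_\omega,p_{\omega^i})\le1/N$, while $\operatorname{EMD}(p_\omega,p_{-\omega})\ge1/4$. The Fourier–Walsh expansion gives Enflo's inequality:
$$\mathbb E\|F(\omega)-F(-\omega)\|^2=4\sum_{|S|\text{ odd}}\|\hat F(S)\|^2\le4\sum_S|S|\,\|\hat F(S)\|^2=\sum_i\mathbb E\|F(\omega)-F(\omega^i)\|^2.$$
The right side is at most $N^{1-2\alpha}$. Some antipodal pair therefore has images within $N^{1/2-\alpha}\le\exp(-c(\alpha-\frac12)/\epsilon^2)$.

For the distortion bound of Section 2, take instead $\alpha=1$ and a power of two $D\in[6\log_2n,12\log_2n]$. Use only $2N$ codewords, where $N\in[n/16,n/8]$ is a multiple of $2rD$. The resulting pair has tree distance at least $cD^{-1/2}$ and images within $N^{-1/2}$.

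*The polynomial bound:* This step follows Khot and Naor (2006). For $v\in\mathbb F_2^D$, let $p_v$ be uniform on $v+\mathcal K^\perp$, and set $F(v)=\Phi(G_{p_v})$. This function is invariant under $\mathcal K^\perp$, so its Fourier coefficients are supported on $\mathcal K$. For independent uniform $v,v'$,
$$\mathbb E\|F(v)-F(v')\|^2=2\sum_{S\ne\emptyset}\|\hat F(S)\|^2\le\frac8D\sum_S|S|\,\|\hat F(S)\|^2=\frac2D\sum_i\mathbb E\|F(v)-F(v+e_i)\|^2.$$
This is at most $2D^{-2\alpha}$, because $\operatorname{EMD}(p_v,p_{v+e_i})\le1/D$.

A Hamming ball of radius $D/100$ has at most $2^{D/12}$ points, and $|\mathcal K^\perp|\le2^{5D/6}$. Thus, with probability at least $1/2$, the two cosets are at distance at least $D/100$, and then $\operatorname{EMD}(p_v,p_{v'})\ge1/100$. Some such pair has images within $2D^{-\alpha}\le C\epsilon^{2\alpha}$. The better of the two pairs proves (c). ∎

### 3.3 Discussion of the Two Regimes

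Both regimes reflect the same geometry. At resolution $\epsilon$, a graph can have $\exp(\Theta(\epsilon^{-2}))$ types of vertices, and moving a mass $m$ between types changes the graph by $O(m)$. An $\alpha$-stable map may respond by only $O(m^\alpha)$, and responses to independent moves add in squares. When $\alpha>1/2$, the total response is a negative power of the number of types.

At $\alpha=1/2$, taking square roots of densities loses nothing in the number of types. The loss then depends only on the dimension needed to describe a type, which is polynomial in $1/\epsilon$. This is the content of Lemma 3. Its spectral description of types is not determined by the tree distance, however, and Lemma 2 is what makes it so.

## 4 Proof of Lemma 2

Regularized relaxations of this kind are used for graph matching (Fan et al., 2023) and optimal transport (Cuturi, 2013). Here we match a graph with itself.

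For a coupling $S$ of $\mu$ with itself that has a density $s$ with respect to $\mu\otimes\mu$, let $\operatorname{Ent}(S)=\iint s\log s\ge0$. Fix $\theta\in(0,1]$, put $\Lambda=\theta^{-3}$, and consider
$$\min_S\ \mathcal J_U(S),\qquad\mathcal J_U(S)=\Lambda\operatorname{cost}(S)+\operatorname{Ent}(S), \tag{9}$$
where the cost is taken between $U$ and itself.

*Existence and symmetry:* Let $a,b$ be densities of two self-couplings of any probability space, with finite entropy, and let $m=(a+b)/2$. Their rows $a_\omega=a(\omega,\cdot)$ and $b_\omega$ are probability densities. Pinsker's inequality, applied to each row, gives
$$\operatorname{Ent}(a)+\operatorname{Ent}(b)-2\operatorname{Ent}(m)=\mathbb E_\omega\big[\mathrm{KL}(a_\omega\|m_\omega)+\mathrm{KL}(b_\omega\|m_\omega)\big]\ge\tfrac14\mathbb E_\omega\|a_\omega-b_\omega\|_1^2. \tag{10}$$
Since the cost is convex, every minimizing sequence for (9) is Cauchy in $L^1$. The cost is continuous in $L^1$, and the entropy is lower semicontinuous by Fatou's lemma. Hence there is a unique minimizer $S_U$. It is self-adjoint because $\mathcal J_U(S^*)=\mathcal J_U(S)$.

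We define
$$\hat U=S_UUS_U,\qquad f_{\hat U}=f_U.$$
This kernel is symmetric with values in $[0,1]$, so $\hat U\in\mathcal W$.

*Closeness to $U$:* Let $P$ be the conditional expectation onto the partition in (7). It commutes with $U_0$, so $\operatorname{cost}(P)\le3\theta$. Also, $\operatorname{Ent}(P)$ is the Shannon entropy of the partition, which is at most $C/\theta^2$. Writing $S=S_U$, we obtain
$$\operatorname{cost}(S)\le\mathcal J_U(P)/\Lambda\le C\theta.$$
Now couple $U$ with $\hat U$ by $S^{2k}$, for an integer $k\ge1$. We have
$$US^{2k}-S^{2k}\hat U=U(S^{2k}-S^{2k+2})+(US^{2k+1}-S^{2k+1}U)S.$$
Since $S$ is a self-adjoint contraction, the first term has operator norm at most $\max_{0\le t\le1}t^k(1-t)\le1/k$. By (3), the second term has cut norm at most $Ck\theta$, and the feature cost of $S^{2k}$ is also at most $Ck\theta$. Taking $k=\lceil\theta^{-1/2}\rceil$ gives
$$\delta(U,\hat U)\le C\sqrt\theta. \tag{11}$$

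*Stability of the minimizer:* Let $X$ be any coupling of $U$ and $W$, and put $\eta=\operatorname{cost}(X)$. On the space of pairs $\omega=(x,y)$ with measure $X$, define
$$a(\omega,\omega')=s_U(x,x'),\qquad b(\omega,\omega')=s_W(y,y'),\qquad m=(a+b)/2,$$
where $s_U,s_W$ are the densities of $S_U,S_W$. These are symmetric densities of self-couplings of $X$. They satisfy $\operatorname{Ent}(a)=\operatorname{Ent}(S_U)$ and $\operatorname{Ent}(b)=\operatorname{Ent}(S_W)$.

The marginals of $m$ on $(x,x')$ and on $(y,y')$ are, respectively,
$$\tfrac12(S_U+XS_WX^*)\qquad\text{and}\qquad\tfrac12(X^*S_UX+S_W).$$
By Jensen's inequality, each has entropy at most $\operatorname{Ent}(m)$. By (3) and convexity, each has cost at most $\frac12(\operatorname{cost}(S_U)+\operatorname{cost}(S_W))+\eta$. They are feasible in (9) for $U$ and $W$, respectively, so
$$\mathcal J_U(S_U)+\mathcal J_W(S_W)\le\Lambda\big(\operatorname{cost}(S_U)+\operatorname{cost}(S_W)+2\eta\big)+2\operatorname{Ent}(m).$$
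The costs of the minimizers cancel, and (10) gives
$$\mathbb E_\omega\|a_\omega-b_\omega\|_1^2\le8\Lambda\eta. \tag{12}$$

*Stability of the averaged graphon:* Let $A,B$ be the Markov operators on $L^2(X)$ with kernels $a,b$. Then $\hat U^X=AU^XA$ and $\hat W^X=BW^XB$, so
$$\hat U^X-\hat W^X=AU^X(A-B)+A(U^X-W^X)B+(A-B)W^XB.$$
If $|K|\le1$, the kernel of $(A-B)K$ at $(\omega,\omega')$ is bounded by $\|a_\omega-b_\omega\|_1$. By (12), its Hilbert–Schmidt norm is at most $\sqrt{8\Lambda\eta}$. This bounds the operator norm of the third term and, by taking adjoints, that of the first.

The range of $A$ consists of functions of $x$, and the range of $B$ consists of functions of $y$. By (4), the middle term therefore has cut norm at most $\eta$. Its kernel is bounded by $1$, so (5) bounds its operator norm by $4\sqrt\eta$. Altogether,
$$\|\hat U^X-\hat W^X\|_{\rm op}\le2\sqrt{8\Lambda\eta}+4\sqrt\eta\le10\sqrt{\Lambda\eta}.$$
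The feature cost of $X$ is at most $\eta$. Taking the infimum over $X$ gives $\Delta(\hat U,\hat W)\le101\Lambda\,\delta(U,W)$.

Finally, choose $\theta=c\tau^2$ so that the right side of (11) is at most $\tau$, and set $U_\tau=\hat U$. Then $\Lambda\le C\tau^{-6}$, as required. ∎

## 5 Conclusion

We studied Hilbert space embeddings of the tree distance with constants independent of graph size. A bi-Hölder embedding exists, allows node features, and is approximated uniformly by message passing. Its stability exponent $1/2$ cannot be raised without making the separation exponentially small, and no power of the distance is bi-Lipschitz embeddable. It remains open to find the best separation exponent in (2), and to obtain comparable guarantees from an explicit, trainable network. Unrolling a first-order method for the convex program (9) is a natural candidate for the latter.

## Appendix A. Proof of Lemma 3

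### A.1 A smoothing lemma

Let $\mathcal H$ be a separable Hilbert space. Let $(\xi_h)_{h\in\mathcal H}$ be the centered Gaussian process with covariance $\langle h,h'\rangle$, defined on a standard probability space with measure $\gamma$. For $z\in\mathcal H$, the function $p_z=\exp(\xi_z-\|z\|^2/2)$ is a probability density, under which $\xi_h\sim\mathcal N(\langle h,z\rangle,\|h\|^2)$.

For a random vector $Z$ in $\mathcal H$, define
$$\mathcal G(Z)=(\mathbb E_Z\,p_Z)^{1/2}.$$
This is a unit vector in the separable space $L^2(\gamma)$, and it depends only on the law of $Z$. In finite dimension, $\mathcal G(Z)^2$ is the density, with respect to the standard Gaussian measure, of $Z$ plus an independent standard Gaussian vector.

**Lemma 6.** *(i) For any coupling of $Z$ and $Z'$, we have $\|\mathcal G(Z)-\mathcal G(Z')\|^2\le\frac14\mathbb E\|Z-Z'\|^2$.*

*(ii) Suppose $Z$ and $Z'$ lie almost surely within distance $1/4$ of sets $\mathcal A$ and $\mathcal A'$, respectively. Suppose each set has at most $M$ points and $\operatorname{dist}(\mathcal A,\mathcal A')^2\ge8\log(8M)$. Then $\|\mathcal G(Z)-\mathcal G(Z')\|\ge1/2$.*

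**Proof.** For deterministic vectors, $\langle\sqrt{p_z},\sqrt{p_{z'}}\rangle=e^{-\|z-z'\|^2/8}$, which gives (i). The general case follows from the joint convexity of $(u,v)\mapsto(\sqrt u-\sqrt v)^2$.

For (ii), round $Z$ to $\mathcal A$ and $Z'$ to $\mathcal A'$. By (i), this moves each image by at most $1/8$. Consider the event
$$\mathcal E=\Big\{\max_{z\in\mathcal A}p_z>\max_{z'\in\mathcal A'}p_{z'}\Big\}.$$
Under $p_z$, the variable $\log(p_z/p_{z'})$ is Gaussian with mean $\|z-z'\|^2/2$ and variance $\|z-z'\|^2$. For $z\in\mathcal A$ and $z'\in\mathcal A'$, it is nonpositive with probability at most $e^{-\|z-z'\|^2/8}\le1/(8M)$.

Thus $\mathcal E$ has probability at least $7/8$ under each $p_z$ with $z\in\mathcal A$. By symmetry, it has probability at most $1/8$ under each $p_{z'}$ with $z'\in\mathcal A'$. By (6), the images of the rounded vectors are at distance at least $3/4$, which proves (ii). ∎

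### A.2 Spectral coordinates

We truncate the spectrum with a Lipschitz filter, so that no eigenvalue gap is needed. Such filters are also used to stabilize positional encodings (Huang et al., 2024).

Let $\chi(\lambda)=0$ for $\lambda\le\tau$, let $\chi(\lambda)=\sqrt\lambda$ for $\lambda\ge2\tau$, and interpolate affinely in between. Then $\chi$ is $\sqrt{2/\tau}$-Lipschitz and $\chi(\lambda)^2\le\lambda_+$.

Let $(\lambda_i,u_i)$ be the eigenpairs of $U$. Since $\sum_i\lambda_i^2\le1$, at most $d=\lceil\tau^{-2}\rceil$ eigenvalues exceed $\tau$ in absolute value. Define
$$\phi_U^\pm(x)=\big(\chi(\pm\lambda_i)u_i(x)\big)_{i:\,\pm\lambda_i>\tau}\in\mathbb R^d,\qquad\phi_U=(\phi_U^+,\phi_U^-),$$
padding with zeros as needed. Let $\Sigma=\operatorname{diag}(I_d,-I_d)$. The group $\Gamma=O(d)\times O(d)$ preserves $\Sigma$. The definitions give
$$\big\|U-\phi_U(\cdot)^\top\Sigma\,\phi_U(\cdot)\big\|_{\rm op}\le2\tau,\qquad\mathbb E\,\phi_U\phi_U^\top\preceq I,\qquad\mathbb E|\phi_U|^2\le1/\tau. \tag{13}$$

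We claim that for every coupling $X$ of $U$ and $W$, there is $Q_0\in\Gamma$ with
$$\mathbb E_X|\phi_U(x)-Q_0\phi_W(y)|^2\le\frac{8d}\tau\|U^X-W^X\|_{\rm op}^2. \tag{14}$$
The operators $U^X$ and $W^X$ have the same nonzero eigenpairs as $U$ and $W$. Complete these to orthonormal eigenbases $(\lambda_i,u_i)$ and $(\nu_j,v_j)$ of $L^2(X)$. For $Q\in O(d)$,
$$\mathbb E_X|\phi_U^+-Q\phi_W^+|^2=\sum_i\chi(\lambda_i)^2+\sum_j\chi(\nu_j)^2-2\sum_{\lambda_i,\nu_j>\tau}Q_{ij}\,\chi(\lambda_i)\chi(\nu_j)\langle u_i,v_j\rangle.$$
The matrix $(\langle u_i,v_j\rangle)_{\lambda_i,\nu_j>\tau}$, padded with zeros, is a contraction. It therefore lies in the convex hull of $O(d)$. The right side is affine in $Q$, so its minimum over $O(d)$ is at most its value at this matrix, namely
$$\sum_{i,j}\big(\chi(\lambda_i)-\chi(\nu_j)\big)^2\langle u_i,v_j\rangle^2\le\frac2\tau\sum_{\lambda_i>\tau\text{ or }\nu_j>\tau}\langle u_i,(U^X-W^X)v_j\rangle^2\le\frac{4d}\tau\|U^X-W^X\|_{\rm op}^2.$$
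Here we used $\langle u_i,(U^X-W^X)v_j\rangle=(\lambda_i-\nu_j)\langle u_i,v_j\rangle$. The same argument applies to $\phi^-$, and (14) follows.

### A.3 The embedding

For $Q\in\Gamma$, define
$$e_U(Q)=\mathcal G\big(\tau^{-1}(Q\phi_U(x),f_U(x))\big),\qquad x\sim\mu.$$
Then set
$$\Psi_\tau(U)=\mathcal G\big(s\,e_U(Q)\big),\qquad Q\sim\text{Haar}(\Gamma),\qquad s=C_1\tau^{-3}\sqrt{\log(1/\tau)},$$
where $C_1$ is a large constant. The second use of $\mathcal G$ takes place in the Hilbert space containing the vectors $e_U(Q)$.

*Stability:* Fix a coupling $X$, and take $Q_0$ from (14). We have $d\le2\tau^{-2}$ and $|f_U-f_W|^2\le2|f_U-f_W|$. Lemma 6(i) therefore gives, for every $Q$,
$$\|e_U(Q)-e_W(QQ_0)\|^2\le C\tau^{-5}\big(\|U^X-W^X\|_{\rm op}^2+\mathbb E_X|f_U-f_W|\big).$$
Since $QQ_0$ is also Haar distributed, a second application of Lemma 6(i) yields
$$\|\Psi_\tau(U)-\Psi_\tau(W)\|^2\le Cs^2\tau^{-5}\Delta(U,W).$$
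This is the first assertion of Lemma 3.

*Distance between orbits:* Suppose $\|e_U(Q)-e_W(Q')\|\le\tau$ for some $Q,Q'$. We show that $\delta_\square(U,W)<C_0\tau$. Consider the random vectors
$$\big(Q\phi_U(x)+\tau\zeta,\ f_U(x)+\tau\zeta_0\big)\qquad\text{and}\qquad\big(Q'\phi_W(y)+\tau\zeta',\ f_W(y)+\tau\zeta_0'\big),$$
where each has standard Gaussian noise independent of its vertex. By (6), their laws are within $\tau$ in total variation. We can thus couple $(x,\zeta,\zeta_0)$ with $(y,\zeta',\zeta_0')$ so that the two vectors agree on an event $\mathcal E$ of probability at least $1-\tau$. Let $X$ be the resulting law of $(x,y)$.

For a random vector $z\in\mathbb R^{2d}$ on this probability space, let $T_z$ be the operator $v\mapsto\langle v,z\rangle$ into $L^2$. Then $T_z\Sigma T_z^*$ has kernel $z(\omega)^\top\Sigma z(\omega')$. By (13), $\|T_{Q\phi_U}\|\le1$, and clearly $\|T_{\tau\zeta}\|=\tau$. For $z=Q\phi_U+\tau\zeta$, the lift of $U$ is therefore within $2\tau+2\tau+\tau^2\le5\tau$ of $T_z\Sigma T_z^*$ in operator norm. The same holds for $W$ and $z'=Q'\phi_W+\tau\zeta'$.

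These two approximating kernels agree on $\mathcal E\times\mathcal E$. The difference of the lifts of $U$ and $W$, restricted to this set, thus has operator norm at most $10\tau$. The complement has measure at most $2\tau$, so $\|U^X-W^X\|_\square\le12\tau$. Likewise,
$$\mathbb E|f_U(x)-f_W(y)|\le2\,\mathbb P(\mathcal E^c)+\tau\,\mathbb E(|\zeta_0|+|\zeta_0'|)\le2\tau+2\tau\sqrt q.$$
Hence $\delta_\square(U,W)\le(14+2\sqrt q)\tau<C_0\tau$.

*Separation:* Suppose $\delta_\square(U,W)\ge C_0\tau$. By the previous step, the sets $s\,e_U(\Gamma)$ and $s\,e_W(\Gamma)$ are at distance at least $s\tau$. By Lemma 6(i) and (13),
$$\|e_U(Q)-e_U(Q')\|\le\tfrac12\tau^{-3/2}\|Q-Q'\|_{\rm op},$$
and likewise for $W$. The group $\Gamma$ lies in the unit ball of a normed space of dimension $2d^2$. By the volume bound, it contains a $\tau^{3/2}/(2s)$-net of size $M\le(6s\tau^{-3/2})^{2d^2}$. The images of this net are $1/4$-nets of the two sets. For $C_1$ large enough,
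$$s^2\tau^2=C_1^2\tau^{-4}\log(1/\tau)\ge8\log(8M)$$
for all $\tau\le1/2$. Lemma 6(ii) now gives $\|\Psi_\tau(U)-\Psi_\tau(W)\|\ge1/2$. ∎

## Appendix B. Proof of Lemma 4

Let $\mathcal V_t(W)$ be the closure in $L^2$ of the scalar node features that $t$ layers can compute on $W$. A Lipschitz function of finitely many such features is again such a feature. Hence $\mathcal V_t(W)$ is the $L^2$ space of the $\sigma$-algebra they generate, and the orthogonal projection $P_t$ onto it is a conditional expectation. These spaces increase with $t$, and $W\mathcal V_t(W)\subset\mathcal V_{t+1}(W)$.

By assumption, any finite family of features of depth at most $L$ has the same joint law in $U$ and $W$. The map $h_W\mapsto h_U$ therefore extends to an isometry $\iota:\mathcal V_L(W)\to\mathcal V_L(U)$ that preserves positivity, constants and integrals. It satisfies $U\iota=\iota W$ on $\mathcal V_{L-1}(W)$.

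Let $M=\frac1L\sum_{t=0}^{L-1}P_t$ and $X=\iota M$. This is a Markov operator with $Xf_W=f_U$. Its feature cost is zero, since
$$\mathbb E_X|f_U-f_W|^2=\|f_U\|^2+\|f_W\|^2-2\langle f_U,Xf_W\rangle=0.$$
Moreover, $UX-XW=\iota(WM-MW)$. With $P_{-1}=0$, we have $WP_t-P_tW=B_t-B_t^*$, where
$$B_t=(I-P_t)WP_t=(P_{t+1}-P_t)\,W\,(P_t-P_{t-1}).$$
The contractions $B_t$ act on mutually orthogonal subspaces and have mutually orthogonal ranges. Thus $\|\sum_tB_t\|_{\rm op}\le1$, and $\operatorname{cost}(X)\le\|WM-MW\|_{\rm op}\le2/L$. ∎

## Appendix C. Proof of Lemma 5

*Construction:* The vertex set is the disjoint union of four parts.

- $V_*=[10r]$, with mass $1/(16r)$ per vertex.
- $V_0=[2r]$, with mass $1/(16r)$ per vertex.
- $V_1$ consists of the $D$ subsets of $V_0$ that contain exactly one of $2k-1,2k$ for each $k\in[r]$. Each has mass $1/(8D)$.
- $V_2$ consists of all subsets of $V_1$. We identify it with $\{0,1\}^D$ and give it the measure $p/8$.

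Join $j\in V_*$ to $i\in V_0$ when $j\le8r+i$. Join $V_0$ to $V_1$, and $V_1$ to $V_2$, by membership. There are no other edges. This defines $G_p$, and only the measure depends on $p$. Replacing each vertex by a number of twins proportional to its mass gives the simple graphs in the statement.

*Upper bound:* Couple the vertices identically outside $V_2$ and optimally inside $V_2$. The lifted kernels then differ on a set of measure $\operatorname{EMD}(p,p')/32$.

*A symmetry identity:* For the lower bound, write $U=G_p$ and $W=G_{p'}$. Fix a coupling $X$, and put $R=UX-XW$ and $\eta=\|R\|_\square$. For pairs of functions $\mathbf g=(g,g')$ and $\mathbf h=(h,h')$, define
$$\mathcal D(\mathbf g,\mathbf h)=\mathbb E_X\big[(g(x)-g'(y))(h(x)-h'(y))\big],\qquad\mathbf{Tg}=(Ug,Wg').$$
Expanding and using that $U$ and $W$ are self-adjoint gives
$$\mathcal D(\mathbf{Tg},\mathbf h)=\mathcal D(\mathbf g,\mathbf{Th})+\langle h,Rg'\rangle-\langle g,Rh'\rangle. \tag{15}$$
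For $K\in\{V_0,V_1\}$, let $\beta_K$ be the probability under $X$ that $x\ne y$ and at least one of them lies in $K$. Let $\mathcal N_K(x)$ be the set of neighbors of $x$ in $K$.

*Identifying $V_0$:* Take $\mathbf g=(1,1)$ and $\mathbf h=\mathbf{Tg}$ in (15). This gives $\mathbb E_X(U1(x)-W1(y))^2\le2\eta$. In both graphs, the vertex $i\in V_0$ has normalized degree $\frac9{16}+\frac i{16r}$, and all vertices outside $V_0$ have normalized degree at most $1/4$. Markov's inequality yields
$$\beta_{V_0}\le512r^2\eta. \tag{16}$$

*From a part to its neighbors:* Let $m$ be the common mass of the vertices of $K$. We claim that
$$m\,\mathbb E_X|\mathcal N_K(x)\,\triangle\,\mathcal N_K(y)|\le2\beta_K+12\sqrt{|K|}\,\eta. \tag{17}$$
For $k\in K$, let $n_k$ be the indicator of its neighborhood. Take $\mathbf g=(1_k,1_k)$ and $\mathbf h=(n_k,n_k)$, so that $\mathbf{Tg}=m\mathbf h$. Both components of $\mathbf{Th}$ take values in $[0,1]$, so (15) gives
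$$m\,\mathbb E_X(n_k(x)-n_k(y))^2\le\mathbb E_X|1_k(x)-1_k(y)|+\|R1_k\|_1+\|R^*1_k\|_1.$$
Summed over $k$, the first terms on the right contribute at most $2\beta_K$. For independent uniform signs $\sigma_k$, the Cauchy–Schwarz and Khintchine inequalities give
$$\sum_k\|R1_k\|_1\le\sqrt{2|K|}\ \mathbb E_\sigma\Big\|R\sum_k\sigma_k1_k\Big\|_1\le4\sqrt{2|K|}\,\eta.$$
The same holds for $R^*$, which proves (17).

*Identifying $V_1$:* For $x\in V_*$, the set $\mathcal N_{V_0}(x)$ is a final segment of $[2r]$. For $x\in V_0\cup V_2$ it is empty. For $x\in V_1$ it equals $x$, which is neither empty nor a final segment because $r\ge2$. Each vertex of $V_1$ is thus the only vertex with its neighborhood in $V_0$. By (16), and (17) with $K=V_0$,
$$\beta_{V_1}\le\mathbb E_X|\mathcal N_{V_0}(x)\,\triangle\,\mathcal N_{V_0}(y)|\le Cr^3\eta\le C\sqrt D\,\eta.$$

*Recovering the transportation cost:* Applying (17) with $K=V_1$ gives
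$$\frac1D\,\mathbb E_X|\mathcal N_{V_1}(x)\,\triangle\,\mathcal N_{V_1}(y)|\le C\sqrt D\,\eta.$$
The laws of $\mathcal N_{V_1}(x)$ and $\mathcal N_{V_1}(y)$ are $\frac18p+\frac78p_0$ and $\frac18p'+\frac78p_0$, for a common probability measure $p_0$. By Kantorovich duality, their transportation distance is $\operatorname{EMD}(p,p')/8$. Hence $\operatorname{EMD}(p,p')\le C\sqrt D\,\eta$. Taking the infimum over $X$ completes the proof. ∎
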